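# An Inverse-Ackermann Bound for Local Translations of Stochastic Logic Programs into Bayesian Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Puech and Muggleton translate complete, range-restricted, non-recursive stochastic logic programs (SLPs) into Bayesian logic programs (BLPs) clause by clause, each stochastic fact becoming a Boolean variable. We observe that their combining rule can return values above 1, and we determine what a repair must cost. Call a translation *local* if the label of each fact enters only the table of its own ground variable, and that table depends on no other label. The finite network around these variables is otherwise arbitrary.

We exhibit a program with $n$ facts and only safe queries for which every exact local translation needs domains of size at least $\alpha(n)-6$, where $\alpha$ is the inverse Ackermann function. If the variables of the facts have no parents, as in the original construction, size $(1-o(1))\log^* n$ is needed.

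Conversely, take any complete, range-restricted, non-recursive SLP with at most $n$ clauses per predicate and $d$ random choices per derivation. It has exact translations of these two kinds with domain sizes $(1+o(1))(d+1)\alpha(n)$ and $(2d+1)\log^* n+O(d)$, correct on unsafe queries too. For fixed $d$, both orders of growth are therefore optimal. They remain so under additive error $\varepsilon$, with $\min(n,1/\varepsilon)$ in place of $n$.

## 1 Introduction

The study [Puech and Muggleton, 2003] compares SLPs and BLPs by translating each formalism into the other. Its direction from SLPs to BLPs looks like the easy one. Atoms become Boolean variables, each label is copied into the table of its clause, and tables with a common head are added. This is claimed to preserve the probabilities of *safe* queries (those whose and-or tree repeats no node) for every complete, range-restricted, non-recursive SLP. The claim supports the authors' tentative conclusion that BLPs are the more expressive formalism.

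### 1.1 Motivations

The sum of the tables is said to be at most 1 by completeness. This is true when every body variable of a clause occurs in its head, but not in general. Write $\bar i$ for the term $succ^i(0)$, and consider a four-sided die:

$$p_0:f(\bar0).\quad p_1:f(\bar1).\quad p_2:f(\bar2).\quad p_3:f(\bar3).\qquad 1:\ s\leftarrow f(succ(succ(X))).$$

The query $s$ is safe and has probability $p_2+p_3$. In the translation, $f(\bar2)$ and $f(\bar3)$ can both be true, and the combining rule then returns 2.

No other combining rule helps. The labels $(\frac12,\frac12,0,0)$ require $s$ to be surely false, and $(0,0,\frac12,\frac12)$ require it to be surely true. Yet in both cases all four variables are false with probability $1/4$.

One can, of course, use a single variable whose table contains all the labels, or a chain of Boolean variables with parameters $p_i/(1-p_0-\dots-p_{i-1})$, as in [Sang et al., 2005]. Both give up the correspondence between one label and one table, which lets a parameter be edited or learned in either formalism. Two questions arise:

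- Can this correspondence be saved by larger domains, auxiliary variables, other combining rules, or nonlinear functions of the labels?
- If so, how large must the domains be?

We prove that it can be saved, but with no fixed domain size. For programs in the above class with $n$ clauses per predicate and one choice per derivation, the worst-case sizes are as follows.

| Variables of the facts | Necessary | Sufficient |
|---|---|---|
| without parents | $(1-o(1))\log^*n$ | $3\log^*n+O(1)$ |
| with arbitrary parents | $\alpha(n)-6$ | $(2+o(1))\alpha(n)$ |

Comparing languages through modular translations is a standard method [Janhunen, 2006], and [Jaeger, 2008] develops a framework for comparing probabilistic ones. We know of no earlier bounds on the quantity studied here.

The closest techniques come from exact sampling. The Bernoulli race [Dughmi et al., 2017] selects a coin with probability proportional to its unknown bias, with no bound on the number of flips. A two-sample version is studied in [Dughmi et al., 2026]. Our Lemma 1 belongs to this circle of ideas, and we claim no priority for the use of two flips per coin. The difficulty here is that selection may never fail or restart. Sampling with remotely held parameters is considered in [Brassard et al., 2018], where communication is bounded in expectation. A finite domain requires a worst-case bound for every label.

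### 1.2 Outline

Section 2 recalls the two formalisms and defines local translations. Section 3 constructs them. Section 4 proves the lower bounds, and shows that neither completeness nor non-recursiveness can be dropped.

## 2 Background

### 2.1 Stochastic Logic Programs

**Syntax:** A *skeleton* $S$ is a finite list of definite clauses. Those with empty body are *facts*, and the others are *rules*. It is *range-restricted* if in each clause the head variables occur in the body, and *non-recursive* if its predicate dependency graph is acyclic. A labelling $p$ of the clauses by numbers in $[0,1]$ gives an SLP $S_p$. The labelling is *complete* if the labels in each predicate definition sum to 1.

**Semantics:** For a ground atom $G$, the probability $P(G/S_p)$ is the sum, over the SLD-refutations of $G$, of the product of the labels used.

In the complete non-recursive case this has a sampling interpretation. Select a clause for the predicate of $G$ according to the labels, and continue independently with the predicate of each body atom. Then $P(G/S_p)$ is the probability that the resulting *clause tree* is a refutation of $G$. We say that $S$ makes *at most $d$ choices* if every clause tree has at most $d$ nodes whose predicate has more than one clause.

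### 2.2 BLPs

A BLP [Kersting and De Raedt, 2000] specifies a Bayesian network on ground atoms. Its clauses give the arcs, and its conditional probability tables, merged by combining rules, give the table of each node. We consider finite networks with finite domains. Each of these is itself a BLP with one ground clause per node, so we work directly with networks. A *world* assigns a value to every node.

### 2.3 Formulation of the problem

**Definition (local translation):** Let $S$ be a skeleton with a finite least Herbrand model. A local translation of $S$ is a finite Bayesian network, whose graph and domains do not depend on the labels, such that:

- each atom $G$ of the model has a Boolean node;
- each fact $a$ has its own node $V_a$ (possibly the node of its atom), whose table is an arbitrary function of $p_a\in[0,1]$;
- all other tables are arbitrary functions of the labels of the rules.

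Its *width* is the largest domain size of a node $V_a$. It is *flat* if the nodes $V_a$ have no parents. It has *error at most $\varepsilon$* if, for every complete labelling and every $G$, the node of $G$ is true with probability within $\varepsilon$ of $P(G/S_p)$. It is *exact* if $\varepsilon=0$, in which case we read $1/\varepsilon$ as $\infty$.

On the die above, the original construction attempts an exact flat translation of width 2. Several parentless nodes for one fact count as one node with the product domain.

**Notation:** Superscripts in parentheses denote iteration. Put
$$A_0(x)=2x,\qquad A_{k+1}(x)=A_k^{(x)}(1),\qquad \alpha_k(x)=\min\{t\in\mathbb N:A_k(t)\ge x\}.$$
Thus $A_1(x)=2^x$, $\alpha_0(x)=\lceil x/2\rceil$ and $\alpha_2=\log^*$. Finally, $\alpha(x)=\min\{k\ge1:A_k(3)\ge x\}$.

We use that $A_k(x)$ is monotone in both arguments, that $A_{k+1}(3)=A_k(4)$, and that $A_{k+1}(x)\ge A_k(x+1)$ for $x\ge3$. From $A_{k+1}(v)=A_k(A_{k+1}(v-1))$ we also get
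$$\alpha_{k+1}(\alpha_k(t))=\alpha_{k+1}(t)-1\qquad(t\ge2).\tag{1}$$

## 3 From SLPs to BLPs

Each clause will report a very coarse interval containing its label, together with a few random bits. We first show how to select a clause exactly from such reports.

### 3.1 Selection from Rounded Labels

**Lemma 1:** Let coins $a=1,2,\dots$, finitely many, have unknown biases $\beta_a$, and flip each twice, independently. Let $\lambda\ge1$ be an observed random variable, independent of the flips, with mean $\sum_a\beta_a$. From the flips and $\lambda$ one can compute weights $w_0,w_1,\dots$ with sum $\lambda$ such that
$$w_a\ge0,\quad \mathbb Ew_a=\beta_a\quad(a\ge1),\qquad\quad w_0\ge-2^{-\lambda},\quad\mathbb Ew_0=0.$$

*Proof.* Let $X_a,Y_a\in\{0,1\}$ be the flips, and $|X|,|Y|$ their sums. Put $K_a=X_a+Y_a$ and $K=|X|+|Y|$. If $|Y|>0$, let $Q_a=Y_a/|Y|$ and $Q_0=0$. Otherwise let $Q_a=0$ and $Q_0=1$.

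Given all the $K_b$, the $Y_b$ are independent with means $K_b/2$. Hence $r_a=\mathbb E[Q_a\mid K_1,K_2,\dots]$ does not depend on the biases. With $K_0=0$, define
$$w_a=K_a-(K-\lambda)r_a\qquad(a\ge0).$$
The $r_a$ sum to 1, so the weights sum to $\lambda$.

The variable $|X|-\lambda$ has mean zero and is independent of $Y$. Therefore
$$\mathbb E[(K-\lambda)r_a]=\mathbb E[(K-\lambda)Q_a]=\mathbb E[\,|Y|Q_a].$$
This equals $\beta_a$ for $a\ge1$ and 0 for $a=0$, which gives the stated means.

If $K\le\lambda$, all weights are nonnegative. Otherwise $K\ge2$. Conditionally on the $K_b$ we have $\mathbb Ez^{Y_b}\le((1+z)/2)^{K_b}$ for $z\in[0,1]$. Using $1/(1+j)=\int_0^1z^j\,dz$, we get for $a\ge1$
$$r_a\le\frac{K_a}2\int_0^1\Big(\frac{1+z}2\Big)^{K-K_a}dz\le\frac{K_a}{K-K_a+1}\le\frac{K_a}{K-1}.$$
Since $\lambda\ge1$, it follows that $w_a\ge0$. Finally $r_0\le2^{-K}$, so $w_0\ge-(K-\lambda)2^{-K}\ge-2^{-\lambda}$. ∎

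**Example:** For two coins and $\lambda=1$, the weights are, up to symmetry:

| $(K_1,K_2)$ | $(0,0)$ | $(1,0)$ or $(2,0)$ | $(1,1)$ | $(2,1)$ or $(2,2)$ |
|---|---|---|---|---|
| $(w_0,w_1,w_2)$ | $(1,0,0)$ | $(0,1,0)$ | $(-\frac14,\frac58,\frac58)$ | $(0,\frac12,\frac12)$ |

Only $w_0$ can be negative, and by an exponentially small amount. One label known to be slightly positive can absorb it.

A *rounding* of a number $q$ in an interval with ends $l<h$ is a random element of $\{l,h\}$ with mean $q$.

**Lemma 2:** Let players hold unknown numbers $q_a$ with sum 1, in known intervals with ends $0\le l_a<h_a$. Let $T$ be a set of players, $a^*\in T$ and $u>0$, and put $\lambda_0=(1-\sum_{a\in T}h_a)/u$. Suppose that
$$h_a\le u\ \ (a\notin T),\qquad\lambda_0\ge1,\qquad l_{a^*}\ge u2^{-\lambda_0}.$$
From independent roundings, one for each player in $T$ and two for each other player, one can select a single player so that each $a$ has probability exactly $q_a$.

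*Proof.* For $a\notin T$, turn each rounding $\rho$ into a flip that shows 1 with probability $\rho/u$. Its bias is $q_a/u$. For $a\in T$, call the rounding $\rho_a$. Apply Lemma 1 with $\lambda=(1-\sum_{a\in T}\rho_a)/u\ge\lambda_0$.

Select $a\notin T$ with probability $uw_a$, select $a\in T\setminus\{a^*\}$ with probability $\rho_a$, and select $a^*$ with probability $\rho_{a^*}+uw_0$. These numbers are nonnegative, sum to 1, and have the required means. ∎

### 3.2 Flat and Sequential Translations

Fix integers $d\ge1$ and $N\ge4$. Each predicate definition is treated separately.

A clause with label at most $1/4$ acts as one player holding that label. A clause with a larger label acts as four players, each holding a quarter of it, a number in $(1/16,1/4]$. Selecting a player means selecting its clause.

Let $C$ be a finite set of integers with minimum 2. The points $2^{-e}$, $e\in C$, divide $[0,1/4]$ into $|C|$ *cells*: the *bottom* cell $[0,2^{-\max C}]$, and cells of the form $(l,h]$.

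Every clause gets a node. Its value records whether the clause was split, the rank of the cell containing its players, and how many of their independent roundings equal the upper end.

**Definition (flat translation):** Use $C=\{A_2(1),\dots,A_2(\log^*N)\}=\{2,4,16,\dots\}$, with $2d$ roundings per player.

**Definition (sequential translation):** Let $k=\alpha(2N)$. Let $c\ge8$ be the least integer with $k(c+1)2^{-c}\le1/4$.

- The parents of a clause's node are the nodes of the earlier clauses of the definition. Their values determine a *state* $t$, initially $2N$.
- In state $t$, use $C=\{2,\dots,c\}\cup\{\alpha_0(t),\dots,\alpha_k(t)\}$.
- Reporting the bottom cell leaves the state unchanged. Reporting a cell $(2^{-e},h]$ changes it to $\min(t,e)$. Such a cell is *high* if $e\le c$, and *middle* otherwise.
- Players in middle cells make $d$ roundings, and the others make $2d$.

The state is always at least 3, so $\min C=2$. The query nodes are described in the proof below. Rows of tables that never occur are filled arbitrarily.

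**Theorem 1:** Let $S$ be a range-restricted, non-recursive skeleton with at most $n$ clauses per predicate, making at most $d\ge1$ choices. Let $\varepsilon\ge0$ and $N=\max(4,\min(n,\lceil d/\varepsilon\rceil))$. Then $S$ has:

- a flat local translation of width at most $(2d+1)\log^*N+8d+1$;
- a local translation of width at most $(d+1)\alpha(N)+O(d\log(\alpha(N)+1))$.

Both have error at most $\varepsilon$, on safe and unsafe queries alike.

*Proof.* **Widths.** In the flat translation, unsplit clauses need $2d+1$ values per cell, and split clauses need $8d+1$ more.

In the sequential translation, $\alpha_k(t)\le3$, so there are at most $k$ middle cells. There are $c-1$ other cells, and split clauses fall in one of two high cells. The width is therefore at most
$$k(d+1)+(c-1)(2d+1)+2(8d+1).$$
Here $k\le\alpha(N)+1$ and $c=O(\log(k+1))$.

In both translations the cells are deterministic functions of the labels. Arranging the reported upper and lower ends in uniformly random order thus recovers independent roundings. We divide them into $d$ independent batches and make one selection from each. Assume first that some player is outside its bottom cell.

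**Flat selection.** The highest occupied cell has the form $(2^{-t},1/t]$ with $t\ge4$. Take $a^*$ in it, $T=\{a^*\}$ and $u=1/t$. Then $\lambda_0=t-1$ and $u2^{-\lambda_0}\le2^{-t}$, so Lemma 2 applies.

**Sequential selection.** We claim that the upper ends of all middle players sum to at most $1/4$.

Consider a middle player met in state $t$, with cell $(2^{-e},h]$. Its *type* is the largest $i\le k$ with $\alpha_i(t)=e$. Then $i<k$, and $v=\alpha_{i+1}(t)$ is smaller than $e$, so $h\le2^{-\max(c,v)}$. The new state is $e$, and $\alpha_{i+1}(e)=v-1$ by (1). As the state never increases, players of the same type have distinct values of $v$. The sum is thus at most
$$k\sum_{v\ge1}2^{-\max(c,v)}=k(c+1)2^{-c}\le\tfrac14.$$

Lemma 2 now applies in each of two cases.

- *Some high cell is occupied.* Let $(u/2,u]$ be the highest, and take $a^*$ in it. Let $T$ consist of $a^*$ and the middle players. Since $u\le1/4$, we have $\lambda_0\ge2$, and $u2^{-\lambda_0}\le u/2$.
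- *No high cell is occupied.* Let $T$ be the set of middle players, $a^*$ the last of them, and $t>c$ the final state. Then $l_{a^*}=2^{-t}$. Put $u=2^{-\alpha_0(t)}$. All states were at least $t$, so all bottom cells lie in $[0,u]$. Moreover $\lambda_0\ge\frac34\,2^{t/2}\ge t$.

**All players in bottom cells.** Now all labels are at most $u=2^{-N}$. This forces $n>N$, hence $N\ge d/\varepsilon$. In particular, this case does not occur when $\varepsilon=0$.

Make flips as in Lemma 2, and apply Lemma 1 with $\lambda=1/u$. The vector $(uw_a)_{a\ge1}$ is nonnegative, has the correct mean, and sums to $1-uw_0$. Select according to a probability vector at $\ell_1$-distance $u|w_0|$ from it. Since $\mathbb Ew_0=0$ and $w_0\ge-1$, we have $\mathbb E|w_0|\le2$. The selection is therefore within total variation distance $u\le\varepsilon/d$ of the correct one.

**Query nodes.** The least Herbrand model is finite. The node of an atom $G$ has all clause nodes as parents. Its table gives the probability, given their values, that the following procedure succeeds. Make $d$ selections for each predicate as above, build a clause tree using a fresh selection at each choice, and test whether it refutes $G$.

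This procedure uses no label. It consumes at most $d$ independent selections, so its error is at most $\varepsilon$. ∎

The query tables have many rows, but they are specified by a short procedure, as is usual for combining rules.

**Example:** For $d=1$ and $n=65536$, the flat translation uses the points $1/4$, $1/16$, $2^{-16}$ and $2^{-65536}$, and is exact with 21 values. With 24 values it handles every $n\le2^{65536}$.

## 4 Limits of Local Translations

**Definition (die program):** The skeleton $\mathrm{Die}_n$ consists of
$$f(\bar i).\quad(0\le i<n),\qquad\quad s_j\leftarrow f(succ^j(X)).\quad(1\le j<n),$$
where the $s_j$ are distinct predicates.

It is range-restricted and non-recursive, it makes one choice, and its queries are safe. Under a complete labelling the rules have label 1, and $s_j$ has probability $\sum_{i\ge j}p_i$.

**Theorem 2:** Suppose that $\mathrm{Die}_n$ has a local translation of width at most $D$, where $D\ge2$, and error at most $\varepsilon$. Let $\nu=\min(n,1/\varepsilon)$. Then
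$$\alpha(\nu)\le D+6.$$
If the translation is flat, then $\log^*\nu\le D+\log^*(128D^8)$.

### 4.1 Confusing Large and Small Labels

Fix such a translation and a topological order of its nodes. This orders the facts, and we call the last one the *filler*.

Every vector $b\in[0,1]^n$ of fact labels, complete or not, defines a distribution $P_b$ on worlds. Let $E(a,x)$ be the set of worlds in which the value of $V_a$, given the values of its parents, has probability at least $1/D$ in the table for label $x$. The probability $P_b(E(a,x))$ does not depend on the labels of facts after $a$.

**Lemma 3:** Let $F$ be an event determined by the nodes before $V_a$, and let $y_0,\dots,y_D$ be labels. There are $i<j$ such that, if $b'$ is $b$ with the label of $a$ set to $y_j$, then
$$P_{b'}\big(F\cap E(a,y_i)\cap E(a,y_j)\big)\ge D^{-3}P_b(F).$$
The pair can be chosen knowing only the labels of the facts before $a$.

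*Proof.* For each assignment to the earlier nodes, choose a most likely value of $V_a$ under each of the $D+1$ labels. Two of these choices coincide. There are at most $D^2$ pairs, so some fixed pair coincides on a part of $F$ of probability at least $D^{-2}P_b(F)$. The common value has conditional probability at least $1/D$ under both labels. ∎

We use the following scales:
$$m_0=4D^4,\qquad m_{i+1}=8^{m_i^2},\qquad\eta_i=4^{-m_i^2},\qquad x_i=\frac{1-\eta_i}{m_i}.$$
So $m_i$ facts with label $x_i$ hold all the mass except $\eta_i$. Directly from the definitions,
$$m_i^2x_j\le\frac{\eta_i}4\ \ (j>i),\qquad\sum_{e\le i}m_e^2\le2m_i^2<m_{i+1},\qquad\eta_i\ge\frac1{m_{i+1}}.\tag2$$
Put $\sigma=8m_0^2=128D^8$. Since $8m_{i+1}^2\le2^{8m_i^2}$, we also have
$$m_i^2\le A_2(i+\log^*\sigma).\tag3$$

Two sets of facts are *separated* if the probability of some query is the total label of a set that contains one of them and misses the other.

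**Lemma 4:** Write $m=m_i$ and $\eta=\eta_i$. Suppose that the labels in $b$, excluding the filler, sum to at most $\eta$. Let $T_0,\dots,T_D$ be pairwise separated sets of $m$ facts, none containing the filler. Let $F$ be the intersection of the events $E(a,x_i)$ over all their members. If $P_b(F)\ge D^{-3}2^{-m^2-1}$, then $\varepsilon\ge\eta$.

*Proof.* Obtain $p^r$ from $b$ by giving label $x_i$ to the members of $T_r$. The labels other than the filler's now sum to at most 1. Give the filler the label $y_r$ that makes $p^r$ complete.

Apply Lemma 3 to the filler, the event $F$ and $y_0,\dots,y_D$. We obtain $r<r'$, a vector $b'$, and an event $F'\subseteq F$ with $P_{b'}(F')\ge D^{-6}2^{-m^2-1}$.

Each of $p^r$ and $p^{r'}$ differs from $b'$ in at most $m+1$ facts. For a world $\omega\in F'$, the table entries of those facts are at least $1/D$ under the new labels, and at most 1 under $b'$. Hence
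$$\sum_\omega\min\big(P_{p^r}(\omega),P_{p^{r'}}(\omega)\big)\ge D^{-m-1}P_{b'}(F')\ge D^{-m-7}2^{-m^2-1}\ge4\eta.$$
The last step is $(m+7)\log_2D+3\le m^2$, which holds because $m\ge4D^4$.

So the probability of any event differs by at most $1-4\eta$ between the two networks. A query separating $T_r$ and $T_{r'}$ has probability at most $\eta$ in one SLP and at least $1-\eta$ in the other. Thus $1-2\eta-2\varepsilon\le1-4\eta$. ∎

**Definition (probe, win):** Let $I$ be a set of $D+1$ indices. To *probe* $I$, take the next unlabelled fact $a$, which must not be the filler. Apply Lemma 3 to the labels $x_i$, $i\in I$, with $F$ the sure event, obtaining $i<j$ in $I$. Give $a$ the label $x_j$, and say that $a$ is *recruited at* $i$. Whatever the later labels are,
$$P_b(E(a,x_i))\ge D^{-3}.\tag4$$
We have a *win at $i$* if:

- $m_i^2$ facts are recruited at $i$;
- no index $e$ has more than $m_e^2$ recruits;
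- every assigned label $x_j$ has $j>i$.

**Lemma 5:** A win at $i$ implies $\varepsilon\ge\eta_i$.

*Proof.* Give the remaining facts label 0. A recruit at $e$ has a label of index greater than $\max(e,i)$. By (2), the labels sum to at most
$$\eta_i/2+\sum_{e>i}\eta_e/4\le\eta_i.$$

Write $m=m_i$. Let $Z$ count the recruits $a$ at $i$ for which $E(a,x_i)$ holds, and put $q=(D+1)m\le m^2/(2D^3)$. By (4),
$$m^2D^{-3}\le\mathbb EZ\le q+m^2P_b(Z\ge q),$$
so $P_b(Z\ge q)\ge D^{-3}/2$. There are at most $2^{m^2}$ sets of $q$ such recruits. For one of them, all $q$ events hold together with probability at least $D^{-3}2^{-m^2-1}$.

Sort this set by the faces of the die, and cut it into $D+1$ consecutive blocks of size $m$. The queries $s_j$ separate the blocks, and Lemma 4 applies. ∎

### 4.2 Flat Translations

*Proof of the flat bound.* Suppose that $n>m_D$. Probe $\{0,\dots,D\}$ a total of $\sum_{i<D}m_i^2<m_D$ times. Some $i<D$ has at least $m_i^2$ recruits. Keep exactly $m_i^2$ of them, and discard all other recruits by resetting their labels to 0. This preserves (4), because the nodes $V_a$ have no parents.

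We have a win at $i$, so $\varepsilon\ge1/m_D$. In all cases, then, $\nu\le m_D$, and (3) gives the bound. ∎

**Remark:** The flat bound also holds for the single function-free rule $s(Y)\leftarrow f(X,Y)$, with all $n=K^2$ facts $f(x,y)$ over $K$ constants.

Indeed, suppose that $K\ge m_D$. Group the facts by $y$, and omit the filler's group. Probing each group as above gives an index $i<D$ with at least $m_i$ recruits in that group. Some $D+1$ groups give the same $i$. Keep $m_i$ of these recruits from each, and set all other labels to 0. The labels sum to at most $\eta_i$, and the atoms $s(y)$ separate the sets. By independence, $P_b(F)\ge D^{-3(D+1)m_i}\ge2^{-m_i^2}$, so Lemma 4 applies. Thus $\nu\le m_D^2$, and (3) finishes the argument.

### 4.3 Translations with Parents

With parents, recruits cannot be discarded, since later nodes may have reacted to them. We instead reserve enough indices for all the reactions in advance. Put
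$$R_0(i)=i+1,\qquad R_k(i)=R_{k-1}^{(m_i^2)}(i+1).$$

**Definition (search):** Let $I$ have $D+1-k$ elements and maximum $i$. The procedure $\mathrm{Search}(I)$ is as follows.

- If $k=0$, probe $I$.
- If $k\ge1$, put $j_t=R_{k-1}^{(t)}(i+1)$. For $t=m_i^2-1,\dots,0$, in this order, call $\mathrm{Search}(I\cup\{j_t\})$. Return as soon as one of these calls returns with its last recruit at an index other than $i$. If all of them return with their last recruit at $i$, halt the entire process.

**Lemma 6:** Given enough facts, $\mathrm{Search}(\{0\})$ halts with a win, using only indices below $L=R_D(0)$.

*Proof.* A call with parameters $i,k$ adds only indices strictly between $i$ and $R_k(i)$. Its subcall $t$, together with the descendants of that subcall, has maxima in $[j_t,j_{t+1})$. These ranges are disjoint, so distinct calls have distinct maxima.

We prove the following by induction on $k$. Suppose that all labels assigned before $\mathrm{Search}(I)$ have index at least $R_k(i)$. Then one of two things happens.

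(a) The process halts, and for some $e$ there are $m_e^2$ recruits at $e$ while all assigned labels have index greater than $e$.

(b) The call returns. Its last probe recruits in $I\setminus\{i\}$, and its earlier probes assign labels of index greater than $i$.

For $k=0$, (b) holds, since a fact is recruited at the smaller index of a pair.

Let $k\ge1$. We maintain that, before subcall $t$, all assigned labels have index at least $j_{t+1}=R_{k-1}(j_t)$. This holds initially, and it lets us apply the induction hypothesis to the subcall.

If the subcall halts, we have (a). Otherwise its last probe recruits in $I$, and its earlier probes assign indices greater than $j_t$. If that last recruit is not at $i$, we have (b). If it is at $i$, its label has an index greater than $i$ in the probed set, hence at least $j_t$, and the invariant persists. After $m_i^2$ such subcalls we have (a) with $e=i$, because $j_0>i$. This completes the induction.

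For $I=\{0\}$, outcome (b) is impossible, so (a) holds. Finally, each recruit at an index $e$ ends one subcall of the unique call with maximum $e$. So there are at most $m_e^2$ such recruits, and we have a win. ∎

*Proof of the general bound.* The search makes at most $\sum_{e<L}m_e^2<m_L$ probes. If $n>m_L$, Lemmas 5 and 6 give $\varepsilon\ge1/m_L$. Thus $\nu\le m_L$, and it remains to show that $m_L\le A_{D+6}(3)$.

We claim that
$$R_k(i)+\sigma\le A_{k+3}^{(2)}(i+\sigma).$$
This is clear for $k=0$. For $k\ge1$, put $z=i+\sigma$. By (3),
$$2m_i^2+z\le3A_2(z)\le A_2(z+1)\le A_3(z).$$
The induction hypothesis and $z+1\le A_{k+3}(z)$ now give
$$R_k(i)+\sigma\le A_{k+2}^{(2m_i^2)}(z+1)\le A_{k+3}(2m_i^2+z)\le A_{k+3}^{(2)}(z),$$
as claimed.

Since $\sigma+3\le A_2(D+6)\le A_{D+5}(3)$, we conclude that
$$m_L\le A_2(L+\sigma)\le A_{D+3}^{(3)}(\sigma)\le A_{D+4}(\sigma+3)\le A_{D+5}(4)=A_{D+6}(3).$$
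This proves Theorem 2. ∎

### 4.4 Completeness and Recursion

Theorem 1 removes the safety hypothesis of Puech and Muggleton. Two of their other hypotheses cannot be removed at any width.

**Proposition 1:** No local translation of $\mathrm{Die}_3$ is exact on all labellings whose fact labels sum to *at most* 1.

*Proof.* Give the rules label 1. The table of $V_{f(\bar1)}$ has finitely many patterns of zero entries, so two labels $x'<x$ share a pattern. The labellings $(0,x,1-x)$ and $(0,x',1-x)$ then have the same worlds of positive probability. Exactness makes $s_1$ surely true under the first, hence under the second. But there its probability should be $1-x+x'<1$. ∎

**Proposition 2:** The recursive skeleton
$$s(0).\qquad s(1).\qquad s(X)\leftarrow s(X).$$
has no local translation with error below $1/2$.

*Proof.* With labels $x,y,1-x-y$ and $x+y>0$, the atom $s(0)$ has probability $x/(x+y)$. By compactness, the labels $2^{-k^2}$ have a subsequence along which the tables of both facts converge. Let $x>y$ be consecutive terms of it, and exchange the labels of the two facts.

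The rule label is unchanged, so only two tables change. Along the subsequence, the total variation distance between the two networks tends to 0. The two required probabilities of $s(0)$ tend to 1 and 0. ∎

## 5 Conclusion and Further Work

Complete, range-restricted, non-recursive SLPs can be translated exactly into BLPs with one table per label, whether or not their queries are safe. Boolean domains do not suffice, nor do domains of any fixed size. For a bounded number of choices, the optimal worst-case size is $\Theta(\log^*n)$ when facts remain parentless, and $\Theta(\alpha(n))$ when they may have parents.

Three questions remain open. The leading constants for one choice lie between 1 and 3 in the flat case, and between 1 and 2 in general. We have not shown that the dependence on $d$ in Theorem 1 is necessary. Finally, our lower bounds do not cover a label that is used in several ground tables with parents.
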